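# Colour Ambiguity and the Cost of Complementing Emerson-Lei Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complementing an Emerson-Lei automaton with $n$ states and $k$ colours can require a number of states doubly exponential in $k$. We trace this blow-up to a parameter of the individual automaton. Each accepting run on a word sees some set of colours infinitely often, and the *colour ambiguity* $m$ is the largest number of inclusion-maximal such sets on one word. For every acceptance condition, we construct a complement Büchi automaton with $2^{O(mk^2(n\log(nk)+k))}$ states. Conversely, every automaton has a product with a four-state Büchi observer whose Büchi complements need $2^m$ states. Hence a class closed under products with observers has singly exponential Büchi complements exactly when its colour ambiguity is polynomial. Determinization, in contrast, remains doubly exponential for $m=1$. It takes $2^{O(tk(n\log(nk)+k))}$ states when accepting runs can be found online while keeping $t$ runs at a time. In particular, history-deterministic Emerson-Lei automata can be determinized and complemented with a single exponential.

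## 1 Introduction

Inclusion checking, model checking of hyperproperties, and the decision procedure for S1S all depend on complementing $\omega$-automata. A convenient model for these tasks is the transition-based Emerson-Lei automaton (TELA), whose acceptance condition is any Boolean formula about the colours that a run sees infinitely often [12]. This freedom is expensive: Safra and Vardi [24] showed that complementation becomes doubly exponential and universality EXPSPACE-complete.

Havlena, Lengál, and Šmahlíková [14] complement a TELA with $n$ states and $k$ colours by splitting its condition into at most $2^k$ disjuncts and running a rank-based procedure for each. The product has $O(n^{2^k}(0.76nk)^{n2^k})$ states. They also show that the second exponential disappears for conditions without Fin atoms. It disappears as well for Streett conditions [6] and, under any condition, for elevator automata [1]. Each of these results has its own construction, which leaves open what the easy cases have in common.

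We ask which automata really need exponentially many procedures to run at once. The answer depends on the *colour ambiguity* $m$, the largest number of maximal accepting colour sets realized on a single word. We prove the following.

1. Every TELA has a complement Büchi automaton with $2^{O(mk^2(n\log(nk)+k))}$ states (Theorems 6 and 7). Only $2m(k+1)^2$ rank-based procedures run in parallel. For polynomially bounded $m$, inclusion is in PSPACE.

2. Every TELA has a product with a four-state Büchi observer whose Büchi complements need $2^m$ states (Theorem 17). For classes closed under products with observers, polynomial colour ambiguity is therefore necessary and sufficient for singly exponential complementation into Büchi automata (Corollary 18).

3. The absence of one pattern of cycles bounds $m$ (Lemma 14). This covers all the easy cases above. It also covers finitely ambiguous TELAs and automata whose components are easy for different reasons.

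4. Determinization can be doubly exponential even for $m=1$, whatever Emerson-Lei condition the output uses (Theorem 20).

5. If accepting runs can be found online while keeping $t$ runs at a time, there is an equivalent deterministic parity automaton with $2^{O(tk(n\log(nk)+k))}$ states (Theorem 13). As far as we know, this is the first singly exponential bound even for history-deterministic TELAs, where $t=1$.

The exponents must grow linearly with $m$ and $t$, up to factors polynomial in $n$ and $k$. We do not optimize these factors, and the specialized constructions remain better on their own classes.

## 2 Preliminaries

### 2.1 Emerson-Lei Automata

An *Emerson-Lei condition* $\mathsf{Acc}$ over a set $\Gamma$ of $k$ colours is a positive Boolean combination of atoms $\mathsf{Inf}(c)$ and $\mathsf{Fin}(c)$. A set $X\subseteq\Gamma$ satisfies $\mathsf{Inf}(c)$ if $c\in X$, and $\mathsf{Fin}(c)$ otherwise. The sets satisfying $\mathsf{Acc}$ are *accepting*, and $\mathcal F$ denotes their family. The other sets are *rejecting*.

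A TELA $\mathcal A=(Q,\delta,I,\Gamma,\mathsf p,\mathsf{Acc})$ over a finite alphabet $\Sigma$ has $n=|Q|$ states, transitions $\delta\subseteq Q\times\Sigma\times Q$, initial states $I$, and a colouring $\mathsf p\colon\delta\to2^\Gamma$. We write $\delta(R,u)$ for the set of states reachable from $R\subseteq Q$ on the word $u$.

The *colour set* of a finite path is the union of the colours of its transitions. An *$X$-path* is a path whose colour set is contained in $X$. A *cycle* is a nonempty closed path, possibly with repetitions. Strongly connected components (SCCs) are required to contain an edge, and a *bottom* SCC is one that no edge leaves.

A *run* is an infinite path $\rho$, and $\inf(\rho)$ is the set of colours it sees infinitely often. It is accepting if $\inf(\rho)\in\mathcal F$. The *spectrum* of $w\in\Sigma^\omega$ is
$$\mathrm{Spec}(w)=\{\inf(\rho)\mid \rho\text{ is an accepting run on }w\text{ from }I\}.$$
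The language $L(\mathcal A)$ consists of the words with a nonempty spectrum. We assume $L(\mathcal A)\neq\emptyset$, and $n,k\ge2$ in asymptotic bounds.

A *Büchi automaton* (BA) has a single Inf atom as its condition, and a *generalized* BA has a conjunction of Inf atoms. An *Inf-TELA* has no Fin atoms. A *generalized Rabin* condition is a disjunction of *pairs* $\mathsf{Fin}(b)\wedge\bigwedge_j\mathsf{Inf}(g_j)$. It is a *Rabin* condition if each pair has one Inf atom, and *Streett* conditions are negations of Rabin conditions. A *parity* automaton accepts when the least priority seen infinitely often is even.

### 2.2 Colour Ambiguity and Beam Width

The *colour ambiguity* of $\mathcal A$ is
$$m=\max_{w\in\Sigma^\omega}\ \bigl|\{X\mid X\text{ is inclusion-maximal in }\mathrm{Spec}(w)\}\bigr|.$$
For example, a generalized BA has $m=1$, although a word may have uncountably many accepting runs.

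A *$t$-beam strategy* starts with at most $t$ tokens on initial states. After each letter it replaces them by at most $t$ new tokens. Each new token is obtained from an old one, its *parent*, along a transition on that letter. Several tokens may share a parent, and all choices depend only on the prefix read so far.

A *branch* is an infinite sequence of tokens, each the parent of the next. It traces a run. The strategy is *winning* if it produces an accepting branch on every word of $L(\mathcal A)$. We say that $\mathcal A$ has *beam width at most $t$* if it has a winning $t$-beam strategy. Beam width 1 is history-determinism [16].

## 3 Complementation of TELAs with Bounded Colour Ambiguity

The complement automaton cuts its input into blocks. For a few accepting sets it checks a ranking on every block. It inspects the remaining ways of accepting in turn, one per block. We first define these checks, then show that few rankings suffice, and finally build the automaton.

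### 3.1 Guards and Hazards

Fix $R\subseteq Q$. A *block* is a nonempty finite word $y$ with $\delta(R,y)\subseteq R$.

A *guard* is a triple $(X,f,\mu)$ consisting of a set $X\in\mathcal F$, a ranking $f\colon R\to\{1,\dots,n\}$, and a labelling $\mu\colon\{1,\dots,n\}\to X\cup\{\bot\}$. A state $q\in R$ is *live* if $\mu(f(q))\ne\bot$. A block $y$ *obeys* the guard if the following hold.

- **(G1)** Every $X$-path on $y$ from $p\in R$ to $q$ has $f(q)\le f(p)$. If $f(q)=f(p)$, then $p$ is live and the path avoids the colour $\mu(f(p))$.
- **(G2)** For every live state $q$ there is an $X$-path on $y$ from $q$ to $q$.

Condition (G1) is the usual ranking condition. Condition (G2) demands that certain paths *exist*. It is not needed to certify rejection, but it lets us concatenate witnesses in Lemma 4.

For a set $\mathcal G$ of guards, let $T(\mathcal G)$ be the set of blocks obeying all of them. Both conditions are preserved by concatenation, so $T(\mathcal G)$ is closed under concatenation.

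For $X\in\mathcal F$ and $p,q\in R$, write $p\approx_X q$ if there are $y,y'\in T(\mathcal G)$ and a cycle
$$p\xrightarrow{y}q\xrightarrow{y'}p$$
with colour set exactly $X$. This relation is symmetric and transitive. We call its classes the *$X$-hazards* of $\mathcal G$. A block *clears* an $X$-hazard $H$ if it labels no $X$-path from a state of $H$ to a state of $H$.

**Lemma 1.** *Let $w=uy_1y_2\cdots$ with $\delta(I,u)=R$ and all $y_i\in T(\mathcal G)$. If $X\in\mathrm{Spec}(w)$, then some $X$-hazard is cleared by $y_i$ for only finitely many $i$.*

*Proof.* Take a run from $I$ with $\inf(\rho)=X$. Let $P\subseteq R$ consist of the states it visits infinitely often at block boundaries. For $p,q\in P$, a sufficiently late and long part of $\rho$ from $p$ through $q$ to $p$ shows $p\approx_Xq$. So $P$ lies within one $X$-hazard. On all but finitely many blocks, $\rho$ follows an $X$-path from $P$ to $P$. ∎

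### 3.2 Selecting Few Guards

Throughout this subsection, fix $w\notin L(\mathcal A)$.

The *profile* of a finite word is the set of triples $(p,Y,q)$ such that the word labels a path from $p$ to $q$ with colour set $Y$. The profile of a concatenation is determined by the profiles of its factors.

By Ramsey's theorem, $w=u'v_0v_1v_2\cdots$ with nonempty $v_i$ such that all words $v_i\cdots v_j$ have the same profile. Put $u=u'v_0$, $R=\delta(I,u)$, and $v=v_1$. Then $\delta(R,v_i)=R$ for every $i$, and all positive powers of $v$ have the profile of $v$. Obeying a guard and clearing a hazard depend only on the profile, so it suffices to consider $v$.

For $p,q\in R$, write $p\to_Xq$ if $v$ labels an $X$-path from $p$ to $q$. This relation is transitive. Let $\Lambda_X=\{q\in R\mid q\to_Xq\}$.

**Lemma 2.** *For each $X\in\mathcal F$, the block $v$ obeys a guard $g_X=(X,f,\mu)$ whose set of live states is $\Lambda_X$.*

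*Proof.* Partition $R$ into classes of mutual reachability under $\to_X$, where each state outside $\Lambda_X$ forms its own class. Give the classes distinct ranks so that $p\to_Xq$ implies $f(q)\le f(p)$.

Consider a class contained in $\Lambda_X$. Suppose that each colour of $X$ occurs on some $X$-path on $v$ between states of this class. Then some power of $v$ labels a cycle with colour set $X$ at a state $q\in R$. Every $v_i$ then labels such a cycle at $q$, so $w\in L(\mathcal A)$, a contradiction.

Hence some colour of $X$ occurs on none of these paths. Let $\mu$ assign it to the rank of the class, and assign $\bot$ to all remaining ranks. Conditions (G1) and (G2) follow. ∎

We identify a family $\mathcal S\subseteq\mathcal F$ with the set of guards $\{g_X\mid X\in\mathcal S\}$. A set $X\in\mathcal F$ *threatens* $\mathcal S$ if some $y\in T(\mathcal S)$ labels a cycle with colour set exactly $X$ at a state of $\Lambda_X$.

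Enlarging $\mathcal S$ can only remove threats. Moreover, no member of $\mathcal S$ threatens $\mathcal S$, by (G1).

**Lemma 3.** *If $X\in\mathcal F$ does not threaten $\mathcal S$, then $v$ clears every $X$-hazard of $\mathcal S$.*

*Proof.* Suppose that $p\approx_Xp'$ and $p\to_Xp'$. There is an $X$-path on $v^n$ from $p$ to $p'$. Some state $q$ repeats among its $n+1$ boundary states, so $q\in\Lambda_X$ and $p\to_Xq\to_Xp'$.

Let $p\xrightarrow{y}p'\xrightarrow{y'}p$ witness $p\approx_Xp'$. The cycle
$$q\xrightarrow{v}p'\xrightarrow{y'}p\xrightarrow{y}p'\xrightarrow{y'}p\xrightarrow{v}q$$
has colour set $X$, and its label belongs to $T(\mathcal S)$. Thus $X$ threatens $\mathcal S$. ∎

The next lemma is the only place where colour ambiguity is used.

**Lemma 4.** *Suppose that no set with more than $j$ colours threatens $\mathcal S$. Let $\mathcal T\subseteq\mathcal F$ consist of sets with exactly $j$ colours. Then at most $m$ sets $X\in\mathcal T$ threaten $\mathcal S\cup(\mathcal T\setminus\{X\})$.*

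*Proof.* Let $X_1,\dots,X_r$ be these sets, witnessed by blocks $y_i$ and states $q_i\in\Lambda_{X_i}$. Consider the word
$$w'=u\,(y_1\cdots y_r\,v)^\omega .$$

Fix $i$. The block $y_i$ labels a cycle at $q_i$ with colour set $X_i$. The block $v$ and all $y_h$ with $h\ne i$ obey $g_{X_i}$. By (G2), each of them labels an $X_i$-path from $q_i$ to $q_i$. Since $q_i\in\delta(I,u)$, we obtain $X_i\in\mathrm{Spec}(w')$.

Now let $Z\in\mathrm{Spec}(w')$. All displayed blocks belong to $T(\mathcal S)$, and $v$ occurs infinitely often. By Lemma 1, $v$ fails to clear some $Z$-hazard of $\mathcal S$. By Lemma 3, $Z$ threatens $\mathcal S$, so $|Z|\le j$.

Hence $X_1,\dots,X_r$ are all maximal in $\mathrm{Spec}(w')$, and $r\le m$. ∎

**Lemma 5.** *There is a family $\mathcal S\subseteq\mathcal F$ of at most $2m(k+1)^2$ sets that no set threatens.*

*Proof.* Start with $\mathcal S=\emptyset$ and remove the threats with $j$ colours for $j=k,k-1,\dots,0$. Let $\mathcal D$ be the family of current threats with $j$ colours, and let $N=|\mathcal D|$. If $N\le2m$, add all of $\mathcal D$ to $\mathcal S$.

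Otherwise, count the pairs $(\mathcal U,X)$ such that $\mathcal U\subseteq\mathcal D$, $|\mathcal U|=2m-1$, and $X\in\mathcal D$ threatens $\mathcal S\cup\mathcal U$. In such a pair $X\notin\mathcal U$. By Lemma 4, each $2m$-element subfamily of $\mathcal D$ equals $\mathcal U\cup\{X\}$ for at most $m$ pairs. So some $\mathcal U$ occurs in at most
$$m\binom N{2m}\Big/\binom N{2m-1}=\frac{N-2m+1}{2}<\frac N2$$
pairs. Adding this $\mathcal U$ to $\mathcal S$ at least halves $N$, and we repeat.

Since $N\le2^k$, each value of $j$ takes at most $k+1$ rounds. Each round adds at most $2m$ sets. ∎

### 3.3 Complement Construction

For a budget $b$, the BA $\mathsf{Compl}_b(\mathcal A)$ works in two phases.

In the first phase it runs the subset construction. At some point it stores the current subset as $R$ and guesses a set $\mathcal G$ of at most $b$ guards. Together, $R$ and $\mathcal G$ determine the list of pairs $(X,H)$ in which $H$ is an $X$-hazard. There are at most $n2^k$ such pairs.

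In the second phase it guesses a factorization of the remaining input into nonempty words. It checks that each factor belongs to $T(\mathcal G)$ and clears the next hazard on the list, in cyclic order. The latter check is omitted if the list is empty. The transitions that complete a factor successfully are accepting.

Within a factor, the automaton stores the following data.

- It keeps the set of states reachable from $R$ and the set of states reachable from $H$ by $X$-paths, for the current pair $(X,H)$. At the end, the first set must lie in $R$ and the second must avoid $H$.

- For each guard $(X,f,\mu)$ and state $q$, it keeps the least rank $r$ of a state of $R$ with an $X$-path to $q$, if there is one. A flag records whether some such path from rank $r$ has seen $\mu(r)$. These values can be updated letter by letter. At the end, (G1) holds exactly when every recorded $q$ satisfies either $f(q)<r$, or $f(q)=r$ with $\mu(r)\ne\bot$ and the flag unset.

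- For each guard $(X,f,\mu)$ and each live state $q$, it keeps the current state of one guessed $X$-path from $q$. This path must end in $q$, which verifies (G2).

**Theorem 6.** *For every $b$, we have $L(\mathsf{Compl}_b(\mathcal A))\subseteq\Sigma^\omega\setminus L(\mathcal A)$. Equality holds if $\mathcal A$ has colour ambiguity $m$ and $b\ge2m(k+1)^2$.*

*Proof.* Along an accepting run, every hazard is cleared infinitely often. By Lemma 1, the input has an empty spectrum.

Conversely, let $w\notin L(\mathcal A)$. Use the factorization $w=uv_1v_2\cdots$ from Section 3.2 and the guards from Lemma 5. By Lemmas 2 and 3, each $v_i$ obeys all these guards and clears all their hazards. ∎

**Theorem 7.** *A TELA with $n$ states, $k$ colours, and colour ambiguity $m$ has a complement BA with $2^{O(mk^2(n\log(nk)+k))}$ states.*

*Proof.* For a fixed $R$ there are at most $2^kn^n(k+1)^n$ guards. Checking one guard uses at most $(2n+1)^nn^n$ values. The set $R$, the two other subsets, and the position in the list contribute a factor $2^{O(n+k)}$. Take $b=2m(k+1)^2$. ∎

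**Corollary 8.** *Given TELAs $\mathcal B$ and $\mathcal A$ and an upper bound, written in unary, on the colour ambiguity of $\mathcal A$, one can decide $L(\mathcal B)\subseteq L(\mathcal A)$ in polynomial space.*

*Proof.* States of the complement have descriptions of polynomial length. Deciding $p\approx_Xq$ is a reachability problem in the product of the block checker with a path of $\mathcal A$ and its accumulated colours. Hence hazards and transitions can be computed in polynomial space. It remains to guess a lasso in the product with $\mathcal B$, collecting the colours on its cycle, and to apply Savitch's theorem. ∎

## 4 Modular Determinization of TELAs with Bounded Beam Width

The guards in Section 3 depend on the whole input. A deterministic automaton must decide online which procedures to run. We arrange the procedures in a stack and show that the beam width bounds its height.

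### 4.1 Tests and Schemes

A *context* is a finite deterministic $\Sigma$-labelled graph $C$, possibly with missing edges. Each vertex $c$ carries a set $R(c)$ of the form $\delta(I,u)$, and $R(c\cdot a)=\delta(R(c),a)$ along edges. An infinite path from $c$ is *good* if its label has an accepting run of $\mathcal A$ from a state of $R(c)$. Removing a finite prefix does not affect goodness.

A *cover* of $C$ is a finite deterministic graph $E$ with a surjective vertex map $\pi$ onto $C$. We require that $e\cdot a$ is defined exactly when $\pi(e)\cdot a$ is, and that then $\pi(e\cdot a)=\pi(e)\cdot a$. We say that $e$ lies *over* $\pi(e)$, and put $R(e)=R(\pi(e))$.

A *test* on $C$ is a cover with some marked edges, of one of two kinds. In a *positive* test, every path with infinitely many marks is good. In a *negative* test, no such path is good.

The SCCs of the unmarked part are the *residual contexts* of the test. We also treat every edge outside the residual contexts as marked. This does not change which paths have infinitely many marks.

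A *scheme of depth $d\ge1$* for $C$ is a test on $C$ together with a scheme of depth $d-1$ for each residual context. For $d=1$ there must be no residual contexts.

**Lemma 9.** *Suppose that every SCC of the subset automaton of $\mathcal A$ has a scheme of depth $d$ whose tests have at most $K$ vertices over each vertex of their contexts. Then $L(\mathcal A)$ has a deterministic parity automaton with at most $(d+1)2^nK^d$ states and $2d+2$ priorities.*

*Proof.* View the subset automaton as a test at level 0 whose residual contexts are its SCCs. A state is a sequence $(e_0,\dots,e_h)$ in which $e_0$ belongs to the subset automaton. Each $e_{i+1}$ lies over $e_i$, in the test assigned to the residual context of $e_i$. The last vertex $e_h$ lies in no residual context.

On a letter $a$, find the least $i$ such that the $a$-edge of $e_i$ is marked. It exists, because an unmarked edge at one level yields an edge at the next. Advance $e_0,\dots,e_i$ and complete the new sequence in a fixed way. Emit priority $2i$ if the test at level $i$ is positive, and $2i+1$ otherwise.

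Let $i$ be the least level chosen infinitely often. Eventually $e_i$ follows a path with infinitely many marks in a single test. So the least recurring priority is even exactly when the input belongs to $L(\mathcal A)$.

A state is determined by its last vertex, and level $i$ has at most $2^nK^i$ vertices. ∎

We use two constructions of tests on a context $C$.

**The test $\mathsf{Pos}_Z$, for $Z\in\mathcal F$.** The language $\{w\mid Z\in\mathrm{Spec}(w)\}$ has a generalized BA with $2n$ states, which guesses when to move into a copy of $\mathcal A$ restricted to $Z$-paths. Schewe and Varghese [25] convert a generalized BA with $N$ states and $k$ colours into a deterministic Rabin automaton with $(Nk)^{O(N)}$ states and at most $2^N$ pairs. Let $D_Z$ be the resulting automaton, made complete.

The vertices of $\mathsf{Pos}_Z$ are the pairs $(c,z)$ such that some word $u$ with $\delta(I,u)=R(c)$ leads $D_Z$ to $z$. From this state, $D_Z$ accepts exactly the words that have a run $\rho$ from $R(c)$ with $\inf(\rho)=Z$. Edges are those of the product. An edge is marked if it lies on no cycle that is rejecting for $D_Z$.

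**The test $\mathsf{Neg}$.** For $X\in\mathcal F$, form the product of $C$ and $\mathcal A$ on the pairs $(c,q)$ with $q\in R(c)$, keeping only transitions whose colours lie in $X$. An *$X$-core* is an SCC of this graph whose edges together carry exactly the colours of $X$. Let $S_X(c)$ be the set of states $q$ such that $(c,q)$ belongs to an $X$-core.

The vertices of $\mathsf{Neg}$ are the triples $(c,X,S)$ with $S\subseteq S_X(c)$. On a letter $a$, let $S'$ be the set of successors of $S$ along edges inside $X$-cores. If $S'\neq\emptyset$, an unmarked edge leads to $(c\cdot a,X,S')$. Otherwise a marked edge leads to $(c\cdot a,X',S_{X'}(c\cdot a))$, where $X'$ follows $X$ in a fixed cyclic order on $\mathcal F$.

**Lemma 10.**

1. *$\mathsf{Pos}_Z$ is a positive test. In each of its residual contexts, a cycle through all edges is rejecting for $D_Z$.*
2. *$\mathsf{Neg}$ is a negative test. For every nonempty finite path in one of its residual contexts, the projection to $C$ is also the projection of a path inside a single core.*

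*Proof.* (1) The recurring edges of a path with infinitely many marks form a cycle containing a marked edge. This cycle is accepting for $D_Z$, so the path is good. A residual context is a union of rejecting cycles, and the rejecting sets of a Rabin condition are closed under union.

(2) On a good path, some accepting run eventually stays inside an $X$-core. If there were infinitely many marks, the test would later switch to $X$. The run would then remain in $S$ forever and prevent further marks. For the last statement, trace a state of the final set $S$ backwards. ∎

Both tests have at most $K=2^{O(n\log(nk)+k)}$ vertices over each vertex of $C$.

### 4.2 Bounding the Depth

Assume that $\mathcal A$ has beam width at most $t$. Choosing tokens is a game on a finite graph with an $\omega$-regular winning condition, so there is a finite-state winning strategy [5].

We represent it as a complete deterministic graph $\sigma$ with all vertices reachable. A vertex $g$ determines the positions of the numbered tokens and the current subset $R(g)$. An edge determines the parents of the new tokens and the transitions they take. The graph $\sigma$ may be very large, but it appears only in the analysis.

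For a cycle $x$ of $\sigma$, let $\mathrm{Br}(x)$ be the multiset of the sets $\inf(\rho)$ for the branches $\rho$ over $x^\omega$. Two branches that have separated never share a token again, so there are at most $t$ branches. Define the *weight*
$$\|x\|=\sum_{Y\in\mathrm{Br}(x)}(k+1-|Y|)\ \in\{0,\dots,t(k+1)\}.$$
Since $\sigma$ is winning, $\mathrm{Br}(x)$ contains an accepting set whenever $x^\omega$ is good.

**Lemma 11.** *If a cycle $y$ contains $x^{2t}$ as a subpath, then $\|y\|\le\|x\|$. Equality implies $\mathrm{Br}(y)=\mathrm{Br}(x)$.*

*Proof.* Let $\varphi$ map each token at the end of $x$ to its ancestor at the start of $x$. The branches over $x^\omega$ correspond, through their first tokens, to the periodic points of $\varphi$. Each such branch is periodic and shows all its colours within the first $t$ copies of $x$.

Choose an occurrence of $x^{2t}$ in $y^\omega$ so late that the branches over $y^\omega$ have separated and show only recurring colours. After $t$ copies of $x$, each of these branches is at a token in the image of $\varphi^t$, which is a periodic point. During those $t$ copies it therefore follows a branch over $x^\omega$.

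This gives an injection from $\mathrm{Br}(y)$ to $\mathrm{Br}(x)$ that maps each set to a subset of itself. Both claims follow, because all summands of the weight are positive. ∎

A *lift* of a strongly connected context $C$ is a strongly connected cover $B$ of $C$ with a homomorphism to $\sigma$ that preserves letters and the sets $R(\cdot)$. Lifts exist: take a bottom SCC of the product of $C$ and $\sigma$ on the pairs with $R(c)=R(g)$. Cycles of $B$ inherit branches and weights from $\sigma$. Let $\|B\|$ be the least weight of a cycle of $B$.

For a graph $H$ that projects to $C$, let $B\times_CH$ be the product on pairs of vertices over the same vertex of $C$. Since $B$ covers $C$, every path of $H$ can be followed in this product from every pair containing its first vertex. In particular, if $H$ is strongly connected, then each bottom SCC of the product projects onto all vertices and edges of $H$.

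**Lemma 12.** *Let $B$ be a lift of a strongly connected context $C$. For one of the tests $\mathsf{Pos}_Z$ or $\mathsf{Neg}$ on $C$, every residual context has a lift $B'$ with $\|B'\|>\|B\|$.*

*Proof.* Call a cycle of $B$ *light* if its weight is $\|B\|$. Call a path *saturated* if it contains the $2t$-th power of a light cycle.

The $2t$-th powers of any two light cycles lie on a common cycle. By Lemma 11, all light cycles therefore have the same multiset of branches $M$. Every saturated cycle has this multiset too.

For a residual context $C'$, each bottom SCC $B'$ of $B\times_CC'$ is a lift of $C'$ with $\|B'\|\ge\|B\|$. We choose the test so that the inequality is strict for some such $B'$.

*Case 1: $M$ contains an accepting set $Z$.* Choose $\mathsf{Pos}_Z$, and suppose $\|B'\|=\|B\|$. Take a cycle through all edges of $B'$ whose projection to $B$ is saturated. It has a branch with recurring colours $Z$, so it is accepting for $D_Z$. Its projection to $C'$ contains all edges of $C'$, which contradicts Lemma 10(1).

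*Case 2: $M$ contains no accepting set.* Choose $\mathsf{Neg}$. Suppose that for some $C'$, all bottom SCCs of $B\times_CC'$ have weight $\|B\|$. Fix a vertex $c'$ of $C'$, lying over $c$.

There is a finite path $\tau$ from $c'$ whose label yields a saturated path from *every* vertex of $B$ over $c$. To build it, treat these vertices one after another. For each, extend the current path so that the corresponding path in $B\times_CC'$ enters a bottom SCC and goes $2t$ times around a cycle of weight $\|B\|$.

By Lemma 10(2), the projection of $\tau$ can be followed inside a core $H$ from some vertex $(c,q)$. Take a bottom SCC of $B\times_CH$ and a vertex of it over $(c,q)$. Follow this path of $H$ from that vertex, and extend it to a cycle whose projection contains all edges of $H$.

Let $x$ be the projection of this cycle to $B$. Then $x^\omega$ is good, because $H$ is a core. But $x$ is saturated, so $\mathrm{Br}(x)=M$ contains no accepting set. This contradicts that $\sigma$ is winning. ∎

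**Theorem 13.** *A TELA with $n$ states, $k$ colours, and beam width at most $t$ has an equivalent deterministic parity automaton with $2^{O(tk(n\log(nk)+k))}$ states and $O(tk)$ priorities. It can be computed in time polynomial in this bound and in the size of the TELA, without knowing $t$ or a beam strategy.*

*Proof.* Start with any lift of each SCC of the subset automaton, and apply Lemma 12 recursively. Weights increase strictly and lie between $0$ and $t(k+1)$. We obtain schemes of depth $t(k+1)+1$, and Lemma 9 applies.

Every scheme gives a correct automaton, so the algorithm can search for schemes of depth $d=1,2,\dots$. At each context it tries all of the at most $2^k+1$ tests and recurses into their residual contexts. Level $i$ of this search has at most $2^n((2^k+1)K)^i$ vertices in total. Each test can be built in time polynomial in its size bound and in the size of the TELA. In particular, marking the edges of $\mathsf{Pos}_Z$ is a Streett emptiness problem. ∎

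## 5 Complementation of Subclasses of TELAs

### 5.1 Automata without Large Clashes

An *$r$-clash* consists of $r$ cycles with the same label at the same reachable state, such that their colour sets are accepting but the union of any two is rejecting.

**Lemma 14.** *If $\mathcal A$ has no $(r+1)$-clash, then its colour ambiguity is at most $nr$.*

*Proof.* Suppose that $nr+1$ runs on $w$ realize distinct maximal members of $\mathrm{Spec}(w)$. At every position, some $r+1$ of them share a state. So there are a state $q$ and $r+1$ runs that visit $q$ together infinitely often. Between two late and distant common visits, they follow cycles whose colour sets are their sets of recurring colours.

Take any two of these runs and alternate between them at common visits, following each long enough to see all its recurring colours. The resulting run realizes the union of the two sets. By maximality, this union is rejecting. We have found an $(r+1)$-clash. ∎

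**Corollary 15.** *The following bounds on the colour ambiguity $m$ hold.*

1. *$m\le n$ if, in each SCC, either accepting cycles at a common state have accepting unions, or distinct cycles at a common state have distinct labels. The first alternative covers Inf-TELAs, parity and Streett automata, and inherently weak SCCs. The second covers deterministic SCCs under any condition.*
2. *$m\le n$ if every word has finitely many accepting runs.*
3. *$m\le nr$ for generalized Rabin automata with $r$ pairs.*
4. *$m\le nk$ for the elevator automata of [1], in which each SCC is deterministic, is inherently weak, or has a disjunction of Fin atoms as its condition.*

*Proof.* In (1) there is no 2-clash by definition. In (2), a 2-clash with cycles $\pi_1,\pi_2$ would give infinitely many accepting runs on one word, with tails $\pi_1^i\pi_2^\omega$ after a common prefix. In (3), two of any $r+1$ accepting sets satisfy the same pair, and so does their union. For (4), apply (1) and the argument of (3) to each SCC. ∎

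Theorem 7 thus gives complements of size exponential in a polynomial of $n$, $k$, and $r$ in all these cases.

Automata without 2-clashes are also closed under the product construction for intersection, since a 2-clash in the product projects to a 2-clash in one factor. For example, the product of a finitely ambiguous TELA and a Streett automaton is covered, even though it need not belong to either class.

### 5.2 History-Deterministic and Explorable Automata

An automaton is *$t$-explorable* [15] if $t$ runs can be built online so that one of them is accepting whenever the input is accepted.

**Corollary 16.** *A $t$-explorable TELA has an equivalent deterministic parity automaton and a complement BA with $2^{O(tk(n\log(nk)+k))}$ states each. For history-deterministic TELAs this holds with $t=1$.*

*Proof.* The $t$ runs form a winning $t$-beam strategy, so Theorem 13 applies. A BA for the complement guesses an odd priority and a position after which it is the least priority seen. It then checks that this priority recurs. This costs a factor $O(tk)$. ∎

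## 6 Lower Bounds

### 6.1 Complementation

An *observer* for $\mathcal A$ is a BA $\mathcal O$ over an alphabet $2^\Gamma\times\Sigma'$. The product $\mathcal A\otimes\mathcal O$ reads words over $\Sigma\times\Sigma'$. It runs $\mathcal A$ on the first component, and feeds $\mathcal O$ the colours of each transition together with the second component. Its condition is $\mathsf{Acc}\wedge\mathsf{Inf}(c_0)$, where the fresh colour $c_0$ marks the accepting transitions of $\mathcal O$.

**Theorem 17.** *For every TELA $\mathcal A$ with colour ambiguity $m$ and every $s\ge2$, there is an observer $\mathcal O$ with $s+2$ states such that every BA for the complement of $L(\mathcal A\otimes\mathcal O)$ has at least $(s!)^m$ states.*

*Proof.* The words with a given spectrum form an $\omega$-regular language. So some word $uv^\omega$ has $m$ maximal sets $X_1,\dots,X_m$ in its spectrum. After lengthening $u$ and $v$, we may assume that each $X_i$ is realized by a run $\rho_i$ that repeats, after $u$, a cycle on $v$ with colour set $X_i$.

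The observer has states $1,\dots,s$, *wait*, and *done*. The numbered states are initial and have non-accepting loops on all letters. The letters of $\Sigma'$, called cues, allow the following additional transitions.

| Cue | Transitions |
|---|---|
| $\mathsf{idle}$ | loops on *wait* and *done* |
| $\mathsf{in}(p)$ | $p\to$ *done* |
| $\mathsf{next}$ | *done* $\to$ *wait* |
| $\mathsf{see}(c)$ | loops on *wait* and *done*, and *wait* $\to$ *done* if the current colours include $c$ |
| $\mathsf{out}(q)$ | *done* $\to q$, the only accepting transitions |

Let $v[\gamma]$ be $v$ with cue $\gamma$ on its first letter and $\mathsf{idle}$ elsewhere. Let $v\langle c\rangle$ be $v$ with cue $\mathsf{see}(c)$ throughout. Define the *segment*
$$y_{i,p,q}=v[\mathsf{in}(p)]\ \Bigl(\prod_{c\in X_i}v[\mathsf{next}]\,v\langle c\rangle\Bigr)\ v[\mathsf{out}(q)].$$

Starting from a numbered state, the observer either stays there throughout the segment, or moves from $p$ to $q$ and takes an accepting transition. The move requires the run of $\mathcal A$ to see all of $X_i$ during the segment, and it is possible along $\rho_i$.

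Give $u$ idle cues. Consider a word consisting of $u$ followed by segments. If it contains both $y_{i,p,q}$ and $y_{i,q,p}$ infinitely often, the product accepts it: follow $\rho_i$ and move back and forth between $p$ and $q$.

For a tuple $\theta=(<_1,\dots,<_m)$ of linear orders on $\{1,\dots,s\}$, let $y_\theta$ be the concatenation of all $y_{i,p,q}$ with $p<_iq$. We claim that the product rejects $uy_\theta^\omega$.

An accepting run would project to a run realizing some $Y\in\mathrm{Spec}(uv^\omega)$. If the observer moves infinitely often on segments with index $i$, then $X_i\subseteq Y$, so $X_i=Y$ by maximality. Hence all but finitely many moves have the same index $i$. They increase the state of the observer in the order $<_i$, which cannot happen infinitely often.

Now fix a complement BA. For each $\theta$, choose an accepting run on $uy_\theta^\omega$ and a state $z_\theta$ that it visits infinitely often between copies of $y_\theta$. Some power of $y_\theta$ labels a cycle at $z_\theta$ containing an accepting transition.

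If $z_\theta=z_{\theta'}$ for $\theta\ne\theta'$, the BA accepts a word that alternates between the two cycles. The tuples order some pair $p,q$ differently at some index $i$, so the product accepts this word too. Therefore the $(s!)^m$ states $z_\theta$ are distinct. ∎

**Corollary 18.** *Let $\mathcal C$ be a class of TELAs closed under products with observers. Its members have complement BAs with $2^{\mathrm{poly}(n,k)}$ states if and only if their colour ambiguity is bounded by a polynomial in $n$ and $k$.*

*Proof.* One direction is Theorem 7. For the other, use Theorem 17 with $s=2$. The product belongs to $\mathcal C$, has $4n$ states and $k+1$ colours, and its complement needs $2^m$ states. ∎

Inf-TELAs, Streett automata (up to rewriting the condition), and TELAs without 2-clashes are examples of such classes.

Let $\chi_\ell=\bigwedge_{j=1}^{\ell}\bigl(\mathsf{Fin}(c_{j,0})\vee\mathsf{Fin}(c_{j,1})\bigr)$. Under this condition, a run that repeatedly emits $\ell$ bits as colours must eventually emit the same bits every time.

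**Corollary 19.** *For $\ell\ge1$ and $s\ge2\ell+1$, there is a TELA with $n=2\ell(s+2)$ states, $k=2\ell+1$ colours, and colour ambiguity at most $m=2^\ell$ whose complement BAs need $2^{\Omega(mn\log n/k)}$ states.*

*Proof.* Take the automaton with $2\ell$ states and condition $\chi_\ell$ over a one-letter alphabet that cycles through $j=1,\dots,\ell$, each time emitting $c_{j,0}$ or $c_{j,1}$. Its accepting runs realize exactly $2^\ell$ colour sets, which are pairwise incomparable. Accepting runs of its product with an observer realize only these sets, each extended by $c_0$. Apply Theorem 17 and note that $s\log s=\Theta(n\log n/k)$. ∎

For these parameters, the exponent in Theorem 7 is optimal up to a factor $O(k^3)$.

### 6.2 Determinization

**Theorem 20.** *For every $\ell\ge1$, there is a TELA over five letters with $O(\ell)$ states, $2\ell+2$ colours, and a condition of length $O(\ell)$ such that*

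1. *its colour ambiguity is 1 and its beam width is at most $2^\ell$, and*
2. *every equivalent deterministic TELA has at least $2^{2^\ell}$ states.*

*Proof.* The input is a sequence of commands $\mathsf{set}\,b$, $\mathsf{query}\,b$, and $\mathsf{reset}$, where $b$ is a number written with $\ell$ bits. A command $\mathsf{query}\,b$ is a *hit* if $\mathsf{set}\,b$ has occurred since the previous query or reset. Let $L$ consist of the sequences with infinitely many queries in which the largest number queried infinitely often is hit infinitely often.

The automaton checks the format and keeps a flag. While reading a number $b$, it guesses the bits of a number $i$, emits the colours $c_{j,i_j}$, and compares $i$ with $b$.

- After $\mathsf{set}\,b$, it raises the flag if $i=b$.
- After $\mathsf{query}\,b$, it emits *bad* if $b>i$. It emits *hit* if $b=i$ and the flag is raised.
- Every query and every reset then lowers the flag.

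A state stores the flag, the command, the bit position, the comparison so far, and the last guessed bit. The condition is $\chi_\ell\wedge\mathsf{Fin}(\mathit{bad})\wedge\mathsf{Inf}(\mathit{hit})$.

An accepting run eventually guesses a fixed $i$. This number is hit infinitely often, and it is the largest number queried infinitely often. So the word belongs to $L$ and determines the recurring colours of the run. Conversely, each word of $L$ is accepted by the run that always guesses this number. Keeping one token for each $i$ is a winning strategy. This proves (1).

For (2), let $D$ be a deterministic TELA for $L$. Its run is defined on every finite sequence of commands, since each extends to a word of $L$. For a set $S$ of numbers, let $\langle S\rangle$ list the commands $\mathsf{set}\,b$ for $b\in S$. Let $W_i$ consist of all words
$$\langle S\rangle\,\mathsf{reset}\qquad\text{and}\qquad\langle S\rangle\,\mathsf{query}\,b\quad(b\le i,\ b\notin S).$$

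Put $N=2^\ell$. Regard the words of $W_i$ as moves between states of $D$. Choose a bottom SCC $K_{N-1}$ for the moves in $W_{N-1}$, reachable by such moves from the initial state. Since $W_i\subseteq W_{i+1}$, we can successively choose a bottom SCC $K_i\subseteq K_{i+1}$ for the moves in $W_i$. Fix $z\in K_0$.

Suppose that $\langle S\rangle$ and $\langle S'\rangle$ lead from $z$ to the same state, and that $i\in S\setminus S'$. As $z\in K_i$, there are $y,y'\in W_i^*$ such that
$$x_1=\langle S\rangle\,\mathsf{reset}\;y\qquad\text{and}\qquad x_2=\langle S'\rangle\,\mathsf{query}\,i\;y'$$
label cycles at $z$. Then $x_3=\langle S\rangle\,\mathsf{query}\,i\;y'$ also labels a cycle at $z$, and it uses only transitions of the first two.

So $D$ gives the same answer from $z$ on $(x_1x_2)^\omega$ and $(x_1x_2x_3)^\omega$. The first word has no hits. In the second, the largest queried number is $i$, and it is hit infinitely often. This is a contradiction, so the $2^N$ sets $S$ lead to distinct states. ∎

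The two parameters are therefore incomparable. By Theorem 13, these automata have exponential beam width although $m=1$. The one-letter automaton in the proof of Corollary 19 has beam width 1 and $m=2^\ell$.

## 7 Related Work

The closest work is that of Havlena, Lengál, and Šmahlíková [14], whose product over all disjuncts motivated our question, and that of Alexaj et al. [1] on elevator automata. John et al. [17] determinize general TELAs through disjunctive normal forms. Li, Vardi, and Zhang [21] exploit finite ambiguity in Büchi complementation. Colour ambiguity counts maximal sets of colours instead of runs.

Section 3 combines several known tools. The factorization goes back to Büchi [4], and ordering the states at block boundaries follows Breuers, Löding, and Olschewski [3]. Labelling ranks by avoided colours comes from Kupferman and Vardi [20] and from [14]. The counting step in Lemma 5 is the sampling argument of Clarkson [11], in the form given by Gärtner and Welzl [13]. The new ingredients are condition (G2), the hazards, and Lemma 4, which together make that argument applicable to accepting sets.

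History-deterministic automata were introduced by Henzinger and Piterman [16]. Their determinization was studied for Büchi and co-Büchi conditions by Kuperberg and Skrzypczak [19], and for alternating parity automata by Boker et al. [2]. Converting a TELA to a parity automaton and then applying [2] costs two exponentials. Beam strategies extend explorability [15] by allowing tokens to be copied. They are related to the width of Kuperberg and Majumdar [18], but they store individual runs instead of a set of states.

The nesting of contexts in Section 4 resembles the alternating cycle decomposition [9] and layered automata [10]. The test $\mathsf{Neg}$ is a breakpoint construction [23].

Theorem 17 adapts the permutation argument of Michel [22] and the multidimensional rankings of Cai, Zhang, and Luo [8] to an arbitrary given automaton. Cai and Zhang [7] showed that, for the classical acceptance types, complementation and determinization have the same cost up to constant factors in the exponent. Theorems 7 and 20 show that the two costs differ by a full exponential for TELAs of colour ambiguity 1.
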